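# On Reaching the Global Margin of Attention with Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time generalization guarantees for attention trained on general data rest on the margin of the neural tangent kernel (NTK) at initialization. Attention can attain a much larger margin by saturating its softmax, and Deora et al. (2024) asked whether gradient descent finds such weights in finite time. We answer this question for sequences over a finite vocabulary, with no assumption on their distribution. On every dataset that one head can separate, normalized projected gradient descent on the attention weights and decoder of a multi-head layer comes arbitrarily close to the best margin of any single head. This can take exponential time: for every data-independent initialization there are data with global margin 1 and exponentially small NTK margin. A small log-partition penalty removes the obstacle. With it, the number of steps is polynomial in the vocabulary size and polylogarithmic in the context length, and the train and test losses decay as $\widetilde O(1/n)$. We also show that training only one head is NP-hard, and that competing with a growing number of heads is cryptographically hard.

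## 1 Introduction

An attention head can rank the tokens of its input and read only the highest-ranked one. Doing so requires large attention weights, which lie far from initialization and make the softmax gradient small. A basic question about transformers is whether gradient descent (GD) learns such rankings, and how fast.

Deora et al. (2024) give a general finite-time theory for multi-head attention. They bound the train loss and the generalization gap in terms of the NTK margin at initialization. They also observe that, on a tokenized-mixture model, one saturated head has a larger margin $\gamma_{\rm attn}$, and that their argument cannot reach this head. They ask whether GD attains $\gamma_{\rm attn}$, whether finite-time bounds hold at that margin under a suitable initialization, and how far the best NTK margin can fall below the global one.

**Contributions.** We answer these questions for sequences of length at most $T$ over a vocabulary of size $d$. Section 2 defines the model, which is that of Deora et al. with last-token output, and the *global margin* $\gamma_\star$. The definition places no bound on the attention weights.

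In Section 3, we give a potential function for the joint dynamics of the attention weights and the decoder. It remains valid however far the attention weights move.

In Section 4, we prove one bound that covers full-batch, stochastic and online training. It implies that projected GD with normalized steps approaches $\gamma_\star$ on every separable dataset. With a log-partition penalty, accuracy $\varepsilon$ takes $\mathrm{poly}(d,\log T,\log n,1/\varepsilon)$ steps. The train and test losses are then $\mathrm{poly}(d,\log T,1/\gamma_\star)\cdot\widetilde O(1/n)$, with no NTK condition.

In Section 5, we show that the penalty is needed. Without it, stochastic GD can need $\Omega(\sqrt T)$ steps on the tokenized-mixture model, and exact GD can need $2^{\Omega(d^{1/3})}$ steps in general. Both bounds hold for every number of heads. We then prove hardness results for three natural extensions.

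Section 6 sketches the main proof and Section 7 concludes. Complete proofs are in the appendix.

**Related work.** Arda et al. (2026) give another finite-time analysis in the kernel regime, and Petit et al. (2026) study the limit of infinitely many heads. Outside these regimes, analyses usually fix the decoder or the distribution. With a fixed decoder, Tarzanagh et al. (2023) show that GD can select tokens that are only locally optimal, and Vasudeva et al. (2024) obtain global rates under further conditions on the data. Li et al. (2024) prove global convergence over a finite vocabulary when a fixed decoder makes the loss convex. Zhang et al. (2026) treat a class of teachers under a specific input distribution. Chen & Li (2024) learn multi-head attention on uniform inputs without using GD.

The closest model is that of Han & Ghoshdastidar (2026). They show that three-phase training learns whether a given symbol occurs in a string of uniform symbols. We train both layers together, allow any distribution, and allow any target that a head can express.

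The targets include decision lists. They can be learned by linear programming in the variables $e^{w_v}u_v$, so our question is what GD does in the model's own parameters. Several of our ideas have precedents:

- Lowering the priority of whatever caused an error is the classical algorithm for decision lists (Helmbold et al., 1990). It also resembles the rescaling method of Chubanov (2015).
- For a fixed decoder, our potential is related to the log-barrier mirror map, which arises from an exponential parameterization (Amid & Warmuth, 2020).
- Softmax policy gradient can take exponential time (Li et al., 2021), and log-barrier regularization gives it polynomial guarantees (Agarwal et al., 2021).
- Our penalty is a relative of the z-loss (Chowdhery et al., 2023), and our initialization uses an attention sink (Xiao et al., 2024).

Our exponential lower bound follows the known link between distribution-free gradient learning and fixed features (Feldman, 2008; Malach et al., 2021; Karchmer & Malach, 2025). Barzilai (2026) separates learned from fixed features for networks trained with injected noise.

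## 2 Preliminaries

**Notation.** Let $\ell(t)=\log(1+e^{-t})$ and $t_+=\max\{t,0\}$. Unmarked norms are Euclidean. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides logarithmic factors.

**Data.** Token $v\in[d]$ is embedded as the basis vector $e_v$. An input $X$ has at most $T$ such rows. Its vector of token frequencies is $p(X)$, so every nonzero entry of $p(X)$ is at least $1/T$. Its last token $q(X)$ is the *query*.

Queries lie in a known set of $Q\le d$ tokens, which we label $1,\dots,Q$. A classification token corresponds to $Q=1$. When $Q\ge2$, every sequence begins with a *sink* token $s$ whose value is held at zero. The sink is counted in $d$ and $T$.

**Multi-head attention.** For logits $w\in\mathbb R^d$, put
$$Z(X;w)=\sum_v p_v(X)e^{w_v},\qquad a_v(X;w)=\frac{p_v(X)e^{w_v}}{Z(X;w)} .$$
Head $h$ has a matrix $W_h\in\mathbb R^{d\times d}$ with rows $w_{h,q}$, and a decoder $U_h\in\mathbb R^d$. The last row of $\mathrm{softmax}(XW_hX^\top)X$ is $a(X;w_{h,q(X)})$. With $\theta=(U_h,W_h)_{h\in[H]}$, the model is
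$$\Phi(X;\theta)=\frac1{\sqrt H}\sum_{h=1}^H\big\langle U_h,\,a(X;w_{h,q(X)})\big\rangle .\tag{1}$$

**Definition 1 (Global margin).** For a set $\mathcal S$ of examples $(X,y)$ with $y\in\{\pm1\}$, let
$$\gamma_\star(\mathcal S)=\sup\ \min_{(X,y)\in\mathcal S}\ y\,\big\langle u_{q(X)},\,a(X;w_{q(X)})\big\rangle .$$
The supremum is over all $w_q\in\mathbb R^d$ and $u_q\in[-1,1]^d$, with value zero at the sink if there is one.

This is the analogue of $\gamma_{\rm attn}$: the decoder is normalized and the attention weights are free. We normalize in $\ell_\infty$, which gives a margin at least as large as in $\ell_2$.

The one-hot embedding is the learner's choice and does not restrict the data. A head with any embeddings and any temperature defines a table of logits and values, so $\gamma_\star$ dominates its normalized margin. Positional encodings are covered by treating token–position pairs as the vocabulary.

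**Initialization.** Split the heads into $Q$ equal groups and set every $U_h=0$. For a head in group $j$, set the entries $(q,s)$ of $W_h$ with $q\neq j$ to a constant $\Gamma$, and all other entries to zero. Thus group $j$ attends to the sink unless the query is $j$. For $Q=1$ this is simply $\theta_0=0$.

**Training.** For $\lambda\ge0$, define the penalized margin
$$M(X,y;\theta)=y\,\Phi(X;\theta)-\frac\lambda H\sum_{h=1}^H\log\frac{Z(X;w_{h,q(X)})}{Z(X;w^{0}_{h,q(X)})},\tag{2}$$
where $w^0$ denotes the initial logits. A *batch* is a probability distribution $\mu$ on $\mathcal S$, and $L^\lambda_\mu(\theta)=\mathbb E_\mu\,\ell(M(X,y;\theta))$. The ordinary logistic loss is $L^0_\mu$. Given batches $\mu_k$, we run
$$\theta_{k+1}=\Pi\big(\theta_k-\eta_k\nabla L^\lambda_{\mu_k}(\theta_k)\big).\tag{3}$$
The projection $\Pi$ clips each decoder entry to $[-QR/\sqrt H,\,QR/\sqrt H]$ and keeps the sink entry at zero. It does not touch the attention weights.

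## 3 A potential function for soft-max attention

Fix an accuracy $\varepsilon\in(0,1]$ and put
$$B=d\log(44T/\varepsilon).$$
Logits of this size approximate every head, including hard attention.

**Lemma 1 (Bounded logits suffice).** *For every $w\in\mathbb R^d$ there is $w^\star\in[\log(ed)-B,\,0]^d$ such that $\|a(X;w)-a(X;w^\star)\|_1\le\varepsilon/8$ for all $X$.*

On its own query, each group of heads behaves like one head $(w,u)$ with values in $[-R,R]$. Index the examples with that query by $i$, and write $a_i=a(X_i;w)$ and $f_i=\langle u,a_i\rangle$. One step then has the form
$$
\begin{aligned}
w_v^+&=w_v+\kappa\sum_i\alpha_i\,a_{iv}\big(y_i(u_v-f_i)-\beta\big),\\
u^+&=\mathrm{clip}\Big(u+\sum_i\alpha_iy_ia_i+r\Big).
\end{aligned}\tag{4}
$$
The weights $\alpha_i\ge0$ and the error $r\in\mathbb R^d$ may change at each step. The map $\mathrm{clip}$ projects onto $[-R,R]^d$ and sets the sink entry to zero.

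**Proposition 1 (The logits cannot fall far).** *Suppose these examples have global margin at least $\gamma\ge\varepsilon$. Let $R\ge6/\varepsilon$, $0<\kappa\le\varepsilon/(9R^2)$ and $\beta\in[0,\frac12]$. Run finitely many steps of (4) from $w=u=0$, and assume:*

- *(C1) $\sum_i\alpha_i\le1$ at each step;*
- *(C2) the sum of $\|r\|_\infty$ over all steps is at most $1$;*
- *(C3) the sum of $\alpha_i\,(y_if_i-(\gamma-\varepsilon)R)_+$ over all steps and examples is at most $3$.*

*Then $w\in[-B,(d-1)B]^d$ throughout. Moreover, the sum $A$ of all the weights $\alpha_i$ satisfies*
$$\kappa\beta A\le dB\qquad\text{and}\qquad\kappa A\le e^{dB}.$$

The proof compares $(w,u)$ with a near-optimal head $(w^\star,u^\star)$ through the potential
$$\Psi=\sum_v\psi_v,\qquad \psi_v=\exp\Big(w_v^\star-w_v+\frac\kappa2(u_v-u_v^\star)^2\Big).\tag{5}$$

## 4 Main results

### 4.1 Training bounds

**Theorem 1 (Cumulative loss).** *Let $0<\varepsilon\le\gamma\le\gamma_\star(\mathcal S)$. Choose*
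$$R\ge\frac6\varepsilon,\qquad H\ge\frac{9Q^2R^2}{\varepsilon},\qquad 0\le\lambda\le\frac1{2dB},\qquad \Gamma=2dB+2+\log(TH),$$
*with $H$ a multiple of $Q$. Run (3) for $K$ steps on any batches supported on $\mathcal S$, with step sizes satisfying*
$$\eta_k\le\max\Big\{1,\frac1{L^\lambda_{\mu_k}(\theta_k)}\Big\},\qquad \sum_{k<K}\eta_k\le e^{(\gamma-\varepsilon)R}.$$
*Then*
$$\sum_{k<K}\eta_k\,L^\lambda_{\mu_k}(\theta_k)\ \le\ \Lambda:=2RH\,\min\Big\{\frac{QdB}{\lambda},\ e^{dB}\Big\}.\tag{6}$$
*Moreover, at every iterate $k\le K$ and on every input, $|M-y\Phi|\le1$. For each query, $\Phi$ is uniformly within $1$ of a single head with values in $[-R,R]$.*

The second term in the minimum applies to unpenalized training. The first is polynomial when $\lambda=1/(2dB)$. So a penalty that never changes a margin by more than $1$ turns an exponential bound into a polynomial one.

From now on, $H$ is the smallest value that Theorem 1 allows.

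**Corollary 1 (Training loss).** *Let $0<\gamma\le\gamma_\star(\mathcal S)$. Take $\varepsilon=\gamma/2$, $R=\frac2\gamma\max\{6,\log K\}$, $\lambda=1/(2dB)$ and $\eta_k=1$. Then $H\lesssim Q^2\log^2(2K)/\gamma^3$, and for any batches*
$$\frac1K\sum_{k<K}L^0_{\mu_k}(\theta_k)\ \lesssim\ \frac{Q^3d^4\,\log^2(2T/\gamma)\,\log^3(2K)}{\gamma^4\,K}.\tag{7}$$

This has the form of Corollary 2 of Deora et al., with the global margin in place of the NTK margin. The norm of the target's attention weights does not appear.

### 4.2 Margin bounds

**Theorem 2 (Reaching the global margin).** *Let $\mathcal S$ consist of $n$ examples with global margin $\gamma_\star\ge3\varepsilon$. Let $R\ge6/\varepsilon$ be the least integer with $e^{\varepsilon R}\ge\max\{2en,\Lambda+1\}$. Run (3) on the uniform batch $\mu$ with $\eta_k=1/L^\lambda_\mu(\theta_k)$. Then some iterate $k\le\Lambda$ satisfies*
$$\min_{(X,y)\in\mathcal S}\ \frac{y\,\Phi(X;\theta_k)}R\ \ge\ \gamma_\star-3\varepsilon .$$
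*The number of steps is*
$$\Lambda=\begin{cases}\widetilde O\big(Q^3d^4/\varepsilon^4\big)&\text{if }\lambda=1/(2dB),\\[2pt] (44T/\varepsilon)^{d^2}\cdot\mathrm{poly}(d,\log T,\log n,1/\varepsilon)&\text{if }\lambda=0.\end{cases}$$

The algorithm does not need to know $\gamma_\star$. By the last sentence of Theorem 1, the normalized margin of these iterates is at most $\gamma_\star+1/R$. Thus the iterate found is optimal up to $O(\varepsilon)$, even without the penalty.

### 4.3 Generalization bounds

**Theorem 3 (Generalization).** *Let $\mathcal D$ be any distribution whose support has global margin at least $\gamma>0$. Draw $n\ge2$ independent examples.*

*(a) Run one pass of stochastic GD with the parameters of Corollary 1 and $K=n$. The expected test loss of a uniformly chosen iterate is bounded by the right side of (7).*

*(b) Run the method of Theorem 2 with $\varepsilon=\gamma/4$. With probability at least $1-\delta$, the first iterate that meets its guarantee has test error $\lesssim(Qd\log n+\log(1/\delta))/n$.*

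## 5 Application and lower bounds

### 5.1 The tokenized-mixture model

Consider the noiseless form of the data model of Deora et al. A fraction $\zeta$ of the tokens equal a pattern that determines the label. The others are irrelevant patterns, and we take the last token to be a fixed one of these. Then $Q=1$ and $\gamma_\star=1$ for every $\zeta\ge1/T$. Theorem 3 gives test loss $O(d^4\log^2T\,\log^3 n/n)$, whatever the sparsity $\zeta$.

Without the penalty, sparsity is costly even when there is only one irrelevant pattern.

**Proposition 2.** *Take this model with $d=3$, equally likely labels and $\zeta\le\frac12$. Run (3) from zero with $\lambda=0$, any $H$, any $R\le\infty$, any batches, and $\eta_k\le\max\{1,1/L^0_{\mu_k}(\theta_k)\}$. Then the test loss exceeds $0.3$ for all $k\le(12\zeta)^{-1/2}$.*

With one relevant token in a context of length $T$, the penalty therefore reduces the number of steps from $\Omega(\sqrt T)$ to $\mathrm{polylog}(T)$.

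### 5.2 How small can the NTK margin be?

For a loss $L$, call a step size $\eta_k$ *stable* if every $\eta\in(0,\eta_k]$ would give a next iterate $\theta'$ with
$$L(\theta')\le L(\theta_k)-\frac{\|\theta'-\theta_k\|^2}{2\eta}.$$
Step sizes below the inverse local smoothness are stable.

**Theorem 4 (Exponential gap).** *There is an absolute constant $c>0$ such that the following holds for all large $d$. Fix any $H$ and any law for the initialization $\theta_0$ under which $\max_h\|U_h^0\|\le B_0$. Put $\delta=(1+B_0)2^{-cd^{1/3}}$. There is a distribution $\mathcal D$ with $T=d$, $Q=1$ and $\gamma_\star=1$ such that, with probability at least $1-\delta$ over $\theta_0$, both statements below hold.*

*(a) The NTK margin is at most $\delta$. In fact, $\|\mathbb E_{\mathcal D}\,y\nabla\Phi(X;\theta_0)\|\le\delta$.*

*(b) Suppose $\Phi(\cdot\,;\theta_0)=0$. Run GD on $L^0_{\mathcal D}$, with or without clipping the decoder to a box that contains its initial value. Suppose either that all steps are stable, or that $U^0=0$ and all $\eta_k\le8$. Then*
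$$L^0_{\mathcal D}(\theta_k)\ge\log2-\delta\qquad\text{as long as}\qquad\sum_{j<k}\eta_j\le\frac1{4\sqrt\delta}.$$

The last case includes every step-size schedule of Theorem 1 with $\lambda=0$. On the same distribution, the penalized method has average loss $\widetilde O(d^4/K)$ by Corollary 1.

### 5.3 Are the other restrictions needed?

Theorem 1 trains several heads, competes with one head, and depends on the vocabulary size rather than on an embedding dimension. Each of these features has a computational reason.

**Proposition 3 (Hardness).** *In each part, the target heads have values in $[-1,1]$.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a model (1) with $H=1$ and zero training error. This holds even if $T=5$ and one head is promised to have margin arbitrarily close to $1$.*

*For (b) and (c), assume that local pseudorandom generators with polynomial stretch exist (Daniely & Vardi, 2021, Assumption 2.1).*

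*(b) Let $m=m(d)\le d$ tend to infinity. No polynomial-time algorithm PAC learns data that an average of $m$ heads separates with margin $1/(3m)$, even if $Q=1$.*

*(c) Suppose tokens are arbitrary unit vectors. No algorithm PAC learns one head with margin $\frac12$ in time polynomial in $T$ and the embedding dimension.*

Together with Theorem 2, part (a) shows an optimization benefit of multiple heads. One head suffices to represent the data but is NP-hard to train, whereas GD trains polynomially many heads in polynomial time.

Part (b) is sharp. An average of $m$ heads equals one head on the $T^m$ ordered $m$-tuples of tokens, with logits added and values averaged. For fixed $m$, applying Theorem 1 to this expanded input gives polynomial time.

## 6 Proof sketch of Section 4

Heads in one group remain equal, and the group follows (4) with $\kappa=Q^2/H$ and $\beta=\lambda/Q$. The heads thus play two roles. Different groups give different queries their own values. Copies within a group make attention move slowly relative to the decoder.

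To first order, one step changes $\log\psi_v$ by
$$\kappa\sum_i\alpha_ia_{iv}\,\big(y_if_i+\beta-y_iu_v^\star\big).$$
The current value $u_v$ has cancelled between the two updates.

Now multiply by $\psi_v$ and sum over $v$. The factor $e^{-w_v}$ in $\psi_v$ cancels the factor $e^{w_v}$ in $a_{iv}$. Hence $u^\star$ is averaged under the *target's* attention, up to a distortion of order $\kappa R^2$. So every example on which the model's margin is clearly below the target's decreases $\Psi$. This holds at any distance from the target, and it bounds all logits from below.

The softmax gradient sums to zero over tokens, so only the penalty changes $\sum_vw_v$. It lowers this sum in proportion to the loss derivative. Since the logits are bounded below, the cumulative loss is bounded.

## 7 Concluding remarks

For discrete sequences, projected GD reaches the best single-head margin on every separable dataset. It can be exponentially slow, because a token that receives little attention also receives little gradient. The log-partition penalty lowers the logits of tokens that are attended to on poorly fit examples, and this is enough for polynomial time.

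Our upper bounds assume separable labels, last-token output, a clipped decoder and a symmetric initialization. They do not cover the continuous token noise in the model of Deora et al. We have not optimized the exponents in (7). It remains open whether the results extend to independent random heads or to noisy labels. We also do not know whether unpenalized stochastic GD needs superpolynomial time when $T=\mathrm{poly}(d)$.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Put $g=\log(16T/\varepsilon)$. Sort the entries of $w$ and cut them into blocks at every gap larger than $g$. Shrink each such gap to $g$, keep the other gaps, and shift so that the largest entry is zero. Call the result $w^\star$. Its range is at most $(d-1)g\le B-d\le B-\log(ed)$.

Given $X$, consider the highest block that contains a token of $X$. Under both $w$ and $w^\star$, the attention outside this block is at most $Te^{-g}=\varepsilon/16$. Conditioned on the block, the two attention distributions agree. Their $\ell_1$ distance is therefore at most $\varepsilon/8$. ∎

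### A.2 Proof of Proposition 1

By Definition 1 and Lemma 1, there are $w^\star\in[\log(ed)-B,0]^d$ and $u^\star\in[-R,R]^d$, with $u^\star$ zero at the sink, such that
$$y_i\langle u^\star,a(X_i;w^\star)\rangle\ge(\gamma-\varepsilon/4)R\quad\text{for all }i.\tag{8}$$
Define $\psi_v$ and $\Psi$ by (5).

**Step 1: one coordinate.** Consider one step. Put $m_v=\sum_i\alpha_ia_{iv}$ and $b_v=\sum_i\alpha_iy_ia_{iv}$. By (C1), $|b_v|\le m_v\le1$.

Clipping is nonexpansive and fixes $u^\star$. The function $t\mapsto\frac12(t-u_v^\star)^2$ is $2R$-Lipschitz on $[-R,R]$. Hence
$$\tfrac12(u_v^+-u_v^\star)^2\le\tfrac12(u_v-u_v^\star)^2+(u_v-u_v^\star)b_v+\tfrac12m_v+2R\|r\|_\infty .$$
Combine this with the update of $w_v$. The terms $\kappa u_vb_v$ cancel. Since $\beta\le\frac12$, we get
$$\log\frac{\psi_v^+}{\psi_v}\le D_v+2\kappa R\|r\|_\infty,\qquad D_v:=\kappa\sum_i\alpha_ia_{iv}\,(y_if_i+1-y_iu_v^\star).$$
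We have $|D_v|\le3\kappa Rm_v\le1$ and $9\kappa R^2\le1$. Therefore
$$e^{D_v}\le1+D_v+D_v^2\le1+D_v+\kappa m_v .$$

**Step 2: the sum over coordinates.** Put $\omega_i=\sum_v\psi_va_{iv}$ and $\pi_{iv}=\psi_va_{iv}/\omega_i$. Then $\min_v\psi_v\le\omega_i\le\Psi$, and Step 1 gives
$$\Psi^+\le e^{2\kappa R\|r\|_\infty}\Big[\Psi+\kappa\sum_i\alpha_i\omega_i\big(y_if_i+2-y_i\langle u^\star,\pi_i\rangle\big)\Big].\tag{9}$$
By (5), $\pi_i=a(X_i;w^\star+\xi)$, where $\xi_v=\frac\kappa2(u_v-u_v^\star)^2\in[0,2\kappa R^2]$.

The derivative of $a$ in direction $\xi$ has entries $a_v(\xi_v-\langle a,\xi\rangle)$, so its $\ell_1$ norm is at most $2\kappa R^2\le\varepsilon/4$. Thus $\|\pi_i-a(X_i;w^\star)\|_1\le\varepsilon/4$. With (8) and $\varepsilon R\ge6$, this yields
$$y_i\langle u^\star,\pi_i\rangle\ge(\gamma-\varepsilon/2)R\ge(\gamma-\varepsilon)R+3 .$$
Write $t_i=y_if_i-(\gamma-\varepsilon)R$. The last factor in (9) is at most $(t_i)_+-1$. Hence
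$$\Psi^++\kappa\Big(\min_v\psi_v\Big)\sum_i\alpha_i\ \le\ \Psi\exp\Big(2\kappa R\|r\|_\infty+\kappa\sum_i\alpha_i(t_i)_+\Big).\tag{10}$$

**Step 3: the sum over steps.** Initially $\Psi\le d\,e^{\kappa R^2/2}$. Since $R\ge6$, we have $\kappa(R^2/2+2R+3)\le\kappa R^2\le1$. Iterating (10) and using (C2) and (C3), we find at every time $k$ that
$$\Psi_k+\kappa\sum_{j<k}\Big(\min_v\psi_{j,v}\Big)\sum_i\alpha_{j,i}\ \le\ ed .\tag{11}$$
In particular $e^{w_v^\star-w_v}\le ed$, so $w_v\ge-B$.

Since $\sum_va_{iv}(u_v-f_i)=0$, each step lowers $\sum_vw_v$ by exactly $\kappa\beta\sum_i\alpha_i$. Thus $\sum_vw_v\le0$ at all times, which gives $w_v\le(d-1)B$. At the final time, $-\kappa\beta A=\sum_vw_v\ge-dB$.

Finally, $\psi_v\ge e^{w_v^\star-w_v}\ge ed\,e^{-dB}$ at all times. Substituting this in (11) gives $\kappa A\le e^{dB}$. ∎

## B Training analysis

### B.1 Proof of Theorem 1

**Reduction to (4).** Heads in the same group start equal and receive equal updates. For a head $h$ in group $j$, put
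$$u^j=\frac{\sqrt H}{Q}U_h\in[-R,R]^d,\qquad w^{j,q}=w_{h,q}.$$
On an input with query $q$, we have $\Phi=\sum_j\langle u^j,a(X;w^{j,q})\rangle$. Call the row $w^{j,q}$ *active* if $j=q$, and *inactive* otherwise. Let $f=\langle u^q,a(X;w^{q,q})\rangle$ be the active term.

Writing $a=a(X;w_{h,q})$, differentiation of (2) gives
$$\nabla_{U_h}M=\frac{y\,a}{\sqrt H},\qquad \frac{\partial M}{\partial (w_{h,q})_v}=a_v\Big(\frac{y\,(U_{h,v}-\langle U_h,a\rangle)}{\sqrt H}-\frac\lambda H\Big).$$
At step $k$, give example $i$ the weight $\alpha_i=\eta_k\,\mu_k(i)\,|\ell'(M_i)|/Q$. Put $\kappa=Q^2/H$ and $\beta=\lambda/Q$. These values satisfy the hypotheses of Proposition 1.

Every row $w^{j,q}$ now follows the first line of (4), with decoder $u^j$ and the examples of query $q$. The pair $(w^{j,j},u^j)$ follows both lines. Its error $r$ is the contribution of the other queries to the non-sink entries of $u^j$.

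Since $|\ell'|\le\min\{1,\ell\}$, the weights at one step sum to at most $1$ over all queries. This gives (C1). Let $A_q(k)$ be the total weight of query $q$ before time $k$.

**Invariants.** We prove the following for all $k\le K$ by induction.

- (I1) Every active row lies in $[-B,(d-1)B]^d$. Also $\kappa\beta A_q(k)\le dB$ and $\kappa A_q(k)\le e^{dB}$ for every $q$.
- (I2) In every inactive row, the non-sink entries lie in $[-1,1]$ and the sink entry lies in $[\Gamma-dB-1,\Gamma+1]$.

Both hold at time zero. If $Q=1$, there are no inactive rows, $r=0$ and $\Phi=f$.

The invariants have three consequences. First, an inactive row places attention at most
$$\tau:=Te^{dB+2-\Gamma}=e^{-dB}/H$$
outside the sink. Second, $|\Phi-f|\le QR\tau\le1$. Third, no logit has moved by more than $dB+1\le2dB$, so $|M-y\Phi|\le2\lambda dB\le1$. The last two bounds are the final claims of the theorem.

**Induction step.** Assume the invariants hold up to time $k<K$. We check (C2) and (C3) for steps $0,\dots,k$.

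For $Q\ge2$, the errors of any one group sum to at most
$$\tau\Big(\sum_qA_q(k)+1\Big)\le\frac1Q+\tau\le1 .$$
This is (C2).

For (C3), put $t_i=y_if_i-(\gamma-\varepsilon)R$. Since $M_i\ge y_if_i-2$, we have
$$|\ell'(M_i)|\le e^{-M_i}\le e^{2-(\gamma-\varepsilon)R}e^{-t_i}.$$
Because $t_+e^{-t}\le1/e$, the sum in (C3) is at most $e^{1-(\gamma-\varepsilon)R}\sum_{j<K}\eta_j\le e<3$.

Proposition 1, applied to each group, now gives (I1) at time $k+1$.

Next consider an inactive row with query $q$. Summed over its non-sink entries and over all steps so far, the absolute change is at most
$$\kappa(2R+1)\,\tau A_q(k+1)\le\frac{2R+1}H\le1 .$$
The sum of all its entries has changed by $-\kappa\beta A_q(k+1)\in[-dB,0]$. These two facts give (I2) at time $k+1$.

**Conclusion.** By (I1),
$$\sum_{k<K}\eta_k\,\mathbb E_{\mu_k}|\ell'(M)|=Q\sum_qA_q(K)\le H\min\Big\{\frac{QdB}\lambda,\ e^{dB}\Big\}.$$
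The logistic loss satisfies $\ell(t)\le(2+|t|)\,|\ell'(t)|$. Indeed, for $t\ge0$ we have $\ell(t)\le e^{-t}\le2|\ell'(t)|$. For $t<0$, the ratio $\ell(t)/|\ell'(t)|$ is at most $|t|+|t|e^{-|t|}+2\log2\le|t|+2$.

Since $|M|\le R+2$, we get $\ell(M)\le2R\,|\ell'(M)|$, and (6) follows. ∎

### B.2 Proof of Corollary 1

The choice of $R$ gives $\varepsilon R\ge6$ and $K\le e^{(\gamma-\varepsilon)R}$. So Theorem 1 applies, with $\Lambda=4RHQd^2B^2$ and $H\lesssim Q^2R^2/\gamma$.

Since $\ell(t-1)\le e\,\ell(t)$ and $y\Phi\ge M-1$, we have $L^0_{\mu_k}(\theta_k)\le e\,L^\lambda_{\mu_k}(\theta_k)$. The average loss is thus at most $e\Lambda/K$, which is (7). ∎

### B.3 Proof of Theorem 2

Let $K=\lfloor\Lambda\rfloor+1\le e^{\varepsilon R}$. Suppose $L^\lambda_\mu(\theta_k)>e^{-(\gamma_\star-2\varepsilon)R}$ for all $k<K$. Then
$$\sum_{k<K}\eta_k\le Ke^{(\gamma_\star-2\varepsilon)R}\le e^{(\gamma_\star-\varepsilon)R}.$$
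Theorem 1 with $\gamma=\gamma_\star$ gives $K\le\Lambda$, a contradiction.

Let $k<K$ be the first time at which $L^\lambda_\mu(\theta_k)\le e^{-(\gamma_\star-2\varepsilon)R}$. By the same estimate, Theorem 1 applies to the first $k$ steps. Every example then has
$$\ell(M_i)\le ne^{-(\gamma_\star-2\varepsilon)R}\le\frac1{2e}\,e^{-(\gamma_\star-3\varepsilon)R}<\log2 .$$
So $M_i>0$, and hence $e^{-M_i}\le2\ell(M_i)$. This gives $M_i\ge(\gamma_\star-3\varepsilon)R+1$, and the margin bound follows from $y_i\Phi\ge M_i-1$.

For $\lambda=1/(2dB)$ we have $\Lambda\lesssim Q^3R^3d^2B^2/\varepsilon$, so $R\lesssim\varepsilon^{-1}\log(2ndT/\varepsilon)$. For $\lambda=0$ we have $\Lambda\lesssim Q^2R^3e^{dB}/\varepsilon$, so $R\lesssim\varepsilon^{-1}(dB+\log n)$. These give the stated step counts. ∎

## C Generalization analysis

### C.1 Proof of Theorem 3

(a) Let $\mu_k$ be the point mass at the $k$-th example. This example is independent of $\theta_k$, so $\mathbb E\,L^0_{\mu_k}(\theta_k)=\mathbb E\,L^0_{\mathcal D}(\theta_k)$. Take expectations in (7).

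(b) The iterate in question occurs no later than the one found in Appendix B.3, so Theorem 1 applies to it. Its training margins satisfy $y\Phi\ge\varepsilon R\ge6$.

Let $f$ be the active term from Appendix B.1. Since $|\Phi-f|\le1$ on every input, the set $\{(X,y):yf\le1\}$ contains every misclassified example and no training example. On query $q$, this set is
$$\Big\{\sum_vp_v(X)\,e^{w^{q,q}_v}\,(y\,u^q_v-1)\le0\Big\}.$$
It is therefore a homogeneous halfspace in the $2Qd$ features $\big(e_q\otimes p(X),\ y\,e_q\otimes p(X)\big)$. Such sets have VC dimension at most $2Qd$.

For a class of VC dimension $V$, with probability at least $1-\delta$, every member that misses the sample has measure $\lesssim(V\log n+\log(1/\delta))/n$ (Blumer et al., 1989). This proves the claim. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 2

As in Appendix B.1, the model follows (4) with $\kappa=1/H\le1$, $\beta=0$, $r=0$ and $\sum_i\alpha_i\le1$. Hence $\|u\|_\infty\le k$ at time $k$.

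Name the tokens $+$, $-$ and $0$, and let $X_\pm$ be inputs with the two labels. Put $\rho_k=\max_{y}|w_y-w_0|$ at time $k$.

If $\rho_k\le1$, the relevant token has attention at most $e\zeta/(1-\zeta)\le6\zeta$. An example of weight $\alpha$ then changes $w_y$ and $w_0$ by opposite amounts of size at most $12\zeta k\alpha$. So $\rho_{k+1}\le\rho_k+24\zeta k$. By induction, $\rho_k\le12\zeta k^2\le1$ for all $k\le(12\zeta)^{-1/2}$.

At these times, both $\Phi(X_+)$ and $\Phi(X_-)$ are within $12\zeta k\le1$ of $u_0$. By convexity, the test loss is at least $\ell\big(\frac12(\Phi(X_+)-\Phi(X_-))\big)\ge\ell(1)>0.3$. ∎

### D.2 Proof of Theorem 4

We may assume $\delta<1$. Put $N=d-1$. For $x,z\in\{0,1\}^N$, let
$$F(x,z)=\mathrm{sign}\Big(1+\sum_{i=1}^N(-2)^ix_iz_i\Big).$$

**Fact** (Buhrman et al., 2007; see also Sherstov, 2011). *There is a distribution $P$ on pairs $(x,z)$ such that $\big|\sum_{(x,z)\in I\times J}P(x,z)F(x,z)\big|\le\Delta$ for all sets $I,J\subseteq\{0,1\}^N$, where $\Delta=2^{-\Omega(N^{1/3})}$.*

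Let $\varphi$ map $\{0,1\}^N$ into the unit ball of a Hilbert space. For all signs $s_x$ and $s'_z$, the Fact gives $\sum_{x,z} P(x,z)F(x,z)s_xs'_z\le4\Delta$. The real Grothendieck constant is less than $2$, so
$$\sum_z\Big\|\sum_xP(x,z)F(x,z)\varphi(x)\Big\|\le8\Delta .$$
Hence some $z$ satisfies
$$\big\|\mathbb E_{x\sim P(\cdot\mid z)}\,F(x,z)\,\varphi(x)\big\|\le8\Delta .\tag{12}$$

**The data.** Encode $x$ as a sequence $X$ of length $d$. Position $i\le N$ holds token $i$ if $x_i=1$, and token $d$ otherwise. The last position holds token $d$. The label is $F(x,z)$.

For every $z$ these data have global margin $1$. To see this, give token $d$ logit $0$ and value $1$. Give token $i\le N$ value $(-1)^i$, with logit $ti$ if $z_i=1$ and logit $-t$ otherwise. Then let $t\to\infty$.

**The choice of $z$.** Let $w_h^0$ be the initial logits of head $h$ for query $d$. If $\xi\in\mathbb C^d$ and $\|\xi\|_\infty\le1$, then
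$$\mathrm{Re}\,Z(X;w_h^0+\xi)\ge\cos(1)\sum_vp_v(X)\,\big|e^{w^0_{h,v}+\xi_v}\big| .$$
So $\xi\mapsto a(X;w_h^0+\xi)$ is holomorphic near the closed unit polydisc, and has norm at most $1/\cos(1)<2$ on it.

Let $\varphi(x)$ be the function $(\theta_0,h,\xi)\mapsto\frac12a(X;w_h^0+\xi)$. We view it in $L^2$, with $\theta_0$ drawn from its law, $h$ uniform in $[H]$ and $\xi$ uniform on the unit torus. Choose $z$ by (12), and let $\mathcal D$ be the resulting distribution.

Put $G_h(\xi)=\mathbb E_{\mathcal D}\,y\,a(X;w_h^0+\xi)$, and let $s_h$ be its $L^2$ norm on the torus. Set $\sigma=\frac122^{-cd^{1/3}}$, with $c$ small enough that $\sigma^2\ge16\Delta$. Then (12) says that $\mathbb E_{\theta_0}\frac1H\sum_hs_h^2\le\sigma^4$. By Markov's inequality,
$$\frac1H\sum_hs_h^2\le\sigma^2$$
with probability at least $1-\sigma^2\ge1-\delta$. Fix such a $\theta_0$.

**The loss cannot fall near $\theta_0$.** By Parseval's identity, the squared norms of the Taylor coefficients of $G_h$ sum to $s_h^2$. For real $\xi$ with $\|\xi\|\le\frac12$, the squares of all monomials in $\xi$ sum to
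$$\prod_v(1-\xi_v^2)^{-1}\le(1-\|\xi\|^2)^{-1}.$$
Cauchy–Schwarz therefore gives
$$\|G_h(\xi)\|\le2s_h,\qquad\|G_h(\xi)-G_h(0)\|\le2s_h\|\xi\| .$$

Let $C(\theta)=\mathbb E_{\mathcal D}\,y\Phi(X;\theta)=H^{-1/2}\sum_h\langle U_h,G_h(w_h-w_h^0)\rangle$. If $\|\theta-\theta_0\|\le\frac12$, then $\|\nabla_UC(\theta)\|\le2\sigma$ and
$$|C(\theta)-C(\theta_0)|\le\frac2{\sqrt H}\sum_hs_h\big(\|U_h-U_h^0\|+B_0\|w_h-w_h^0\|\big)\le\delta\|\theta-\theta_0\| .$$
This proves (a).

For (b), write $L=L^0_{\mathcal D}$ and note that
$$L(\theta)=\mathbb E_{\mathcal D}\log\big(2\cosh(\Phi/2)\big)-\tfrac12C(\theta).\tag{13}$$
Since $C(\theta_0)=0$, we have $L\ge\log2-\delta/4$ on the ball $\|\theta-\theta_0\|\le\frac12$. It remains to show that the iterates stay in this ball while the sum $t$ of the step sizes is at most $1/(4\sqrt\delta)$.

**Stable steps.** Letting each step size grow from $0$ to $\eta_k$ joins the iterates by a continuous path. By stability and Cauchy–Schwarz, every point $\theta'$ of this path satisfies
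$$\|\theta'-\theta_0\|^2\le2t\,\big(\log2-L(\theta')\big).$$
At a point with $\|\theta'-\theta_0\|=\frac12$, this would give $\frac14\le t\delta/2\le\frac18$. So the path never leaves the ball.

**Zero decoder.** For fixed $W$, the first term of (13) is convex and $\frac14$-smooth in $U$, and is minimized at $U=0$. A gradient step on it with $\eta_k\le8$ does not increase $\|U\|$, and neither does clipping. Hence, whenever $\theta_k$ is in the ball,
$$\|U^{k+1}\|\le\|U^k\|+\eta_k\sigma .$$
The softmax Jacobian has norm at most $1$, so $\|\nabla_WL\|\le\|U\|$. Using $\sigma\le\delta/2$, induction gives $\|U^k\|\le t\sigma\le\frac18$ and $\|W^k-W^0\|\le t^2\sigma\le\frac1{32}$. So the iterates stay in the ball. ∎

### D.3 Proof of Proposition 3

(a) We reduce from monotone 3-SAT, which is NP-complete (Gold, 1978). In this problem each clause $C$ has only positive literals ($y_C=1$) or only negative literals ($y_C=-1$).

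Use one token for each variable, one token $q_C$ for each clause, and the sink $s$. For a clause on variables $v_1,v_2,v_3$, include two examples:

- the sequence $(s,v_1,v_2,v_3,q_C)$ with label $y_C$;
- the sequence $(s,q_C)$ with label $-y_C$.

Given a satisfying assignment, let $u_v=\pm1$ be the truth value of $v$ and let $u_{q_C}=-y_C$. Under query $q_C$, give logit $2t$ to one variable that satisfies $C$, logit $t$ to $q_C$, and logit $0$ to the other tokens. The margin tends to $1$ as $t\to\infty$.

Conversely, suppose one head with decoder $u$ classifies all examples correctly. The second example forces $y_Cu_{q_C}<0$. The first then forces $y_Cu_v>0$ for some variable $v$ of $C$. Setting $v$ to true exactly when $u_v>0$ satisfies the formula.

For (b) and (c) we use Theorem 3.1 of Daniely & Vardi (2021). Under the stated assumption, no efficient algorithm learns DNF formulas on $N$ variables whose number of terms is any function tending to infinity.

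(b) Encode an assignment as the sequence of its $N$ true literals, followed by a query token. Thus $d=2N+1$. Take a formula with $m-1$ terms.

Head $j$ gives logit $2t$ to the literals that contradict term $j$, logit $t$ to the query token, and logit $0$ to the rest. Its value is $1$ on the query token and $0$ elsewhere. As $t\to\infty$, it outputs the indicator that term $j$ is true. Let the last head have constant value $-\frac12$. The average of the $m$ heads computes the formula with margin tending to $1/(2m)$.

(c) We adapt the multiple-instance reduction of Auer et al. (1998). Let $\bar x\in\{0,1\}^{2N}$ indicate the true literals. For each term $j$, use the unit token $e_j\otimes\bar x/\sqrt N$. Append a query token orthogonal to all of these.

Give token $j$ value $1$, and logit $-2t$ times the number of true literals that contradict term $j$. Both are linear functions of the token, because $\bar x$ has exactly $N$ ones. Give the query token value $-1$ and logit $-t$.

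As $t\to\infty$, the head outputs $1$ if some term is true and $-1$ otherwise. The length and the dimension are polynomial in the size of the formula, so a learner for this head would learn the formula. ∎
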